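# Which analyses of a randomized trial are valid for every prognostic score?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear adjustment for a prognostic score is regarded as safe because type I error is controlled whatever the prognostic model. That guarantee fixes the model and lets the trial grow, whereas in practice the model is built for the trial at hand. We ask whether error control is uniform over models. For the analysis with treatment interactions and sandwich standard errors it is not: the worst-case type I error tends to one, even among scores that are exactly right for all but a few subjects. In contrast, the textbook analysis of covariance in a 1:1 trial is asymptotically valid uniformly over all measurable scores if and only if the two-sided level is at most $2\{1-\Phi(\sqrt3)\}\approx 8.3\%$. This holds whenever the best possible score would reduce the sample size, but by no more than 75%. It allows heterogeneous effects and places no moment or leverage condition on the score. The test statistic need not be asymptotically normal. We bound the non-Gaussian share of its variance sharply, and prove a Gaussian tail comparison with constant one for the resulting limit laws.

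## 1 Introduction

Historical data can improve a randomized trial without being pooled with it. Schuler et al. [1] train a model on historical controls and enter its predictions, the *prognostic scores*, as a covariate in a linear regression. They recommend treatment interactions and sandwich standard errors. Much of the appeal of the method is that the model need not be trusted: it can be a black box supplied by a third party.

The supporting theory takes a fixed score with finite moments and lets the sample size $n$ grow. A score differs from age or blood pressure, however, because its distribution is determined by whoever builds the model. A model may also extrapolate wildly for a few subjects unlike those in its training data. If the model is not to be trusted, the relevant quantity is the largest type I error that any model could produce in a trial of size $n$.

Existing results do not determine this quantity. The theory of regression adjustment uses moment conditions [2, 3, 4], vanishing leverage [5], or other conditions that force a normal limit [6]. Recent work on learned scores assumes $L_2$ convergence [7] or bounded fourth moments [8]. Leverage is known to distort sandwich inference [9, 10, 11]. Randomization tests are exact for any score under the sharp null [12], but their theory for average effects again uses moments [8, 13].

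The closest work is that of Chen, Kiesel and Woody [14], who let a few *outcomes* dominate while leverage vanishes. For balanced trials with equal potential residuals, they obtain limits made of a Gaussian and a sum of random signs, and a coverage floor of about 84% for a nominal 95% interval. They leave non-vanishing leverage for future work. We treat arbitrary leverage with finite-variance outcomes and obtain full nominal coverage.

We make three contributions. First, we show that the recommended analysis has worst-case type I error tending to one. Second, we show that the textbook analysis is uniformly valid, and we find exactly the levels at which this is so. Third, we prove the probability inequality on which that result rests.

## 2 Setting and Notation

Subjects $(X_i,Y_{0,i},Y_{1,i})$, $i\le n$, are IID from a fixed population with $\mathbb E[Y_w^2]<\infty$. Assignments $W_i$ are independent of these variables, and we observe $Y_i=Y_{W_i,i}$. Let $\tau=\mathbb E[Y_1-Y_0]$ and $\mu_w(X)=\mathbb E[Y_w|X]$. A *constant effect* means $Y_1=Y_0+\tau$. Under *simple randomization* the $W_i$ are IID with $P(W_i=w)=\pi_w\in(0,1)$. A *1:1 trial* either uses simple randomization with $\pi_1=1/2$ or treats a uniformly chosen half of the subjects.

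The regression includes a fixed vector $L=L(X)$ of raw covariates with finite, nonsingular covariance. It may be empty or all of $X$. The regression also includes a score $M=m(X)\in\mathbb R^k$, with $k$ fixed and redundant columns dropped. **The model $m$ is any measurable function and may change with $n$.** Models learned from independent historical data are covered by conditioning on those data.

ANCOVA I regresses $Y$ on $(1,W,L,M)$. ANCOVA II adds the interactions of $W$ with the empirically centered $L$ and $M$. Either estimate has the form $\hat\tau=\sum_i\omega_iY_i$. With residuals $\hat e_i$ and residual mean square $\hat s^2$, the *classical* variance estimate is $\hat s^2\sum\omega_i^2$ and the *sandwich* (HC0) estimate is $\sum\omega_i^2\hat e_i^2$. HC1 adds a degrees-of-freedom factor. HC2 and HC3 divide each term by one minus the leverage, and by its square, respectively.

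Let $T_n=(\hat\tau-\tau)/\widehat{\rm se}$. Write $\varphi$ for the standard normal density and $\bar\Phi=1-\Phi$. An analysis is *uniformly valid at* $z$ if
$$\limsup_{n\to\infty}\ \sup_m P(|T_n|>z)\le 2\bar\Phi(z).$$

One population quantity governs the answer. Let $A$ be the residual from the population regression of $(Y_0+Y_1)/2$ on $(1,L)$, and put
$$B=\frac{Y_1-Y_0-\tau}{2},\qquad g(X)=\mathbb E[A|X],\qquad \sigma^2=\mathbb V[A]+\mathbb V[B],\qquad R^2=\frac{\mathbb V[g(X)]}{\sigma^2}.$$
We assume $\sigma^2>0$ and $R^2<1$. In a 1:1 trial the asymptotic variance is $4\sigma^2$ without a score and $4\sigma^2(1-R^2)$ with the best score. So $R^2$ is the largest fractional reduction in sample size that a score can offer beyond the raw covariates.

## 3 Adjustment for an Arbitrary Prognostic Score

### 3.1 Failure With Interaction Terms

We begin with the analysis recommended in [1], in the favorable case of a constant effect. All proofs are in the appendix.

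**Theorem 1.** *Assume a constant effect, simple randomization, and a nonatomic law for $X$. Use ANCOVA II and fix any $z>0$.*

*(a) Suppose $R^2>0$. Let $m_n=\mu_0+K_n1_{E_n}$, where $nP(X\in E_n)\to\lambda\in(0,\infty)$ and $K_n/\sqrt n\to\infty$. With the classical, HC0 or HC1 standard error,*
$$\liminf_n P(|T_n|>z)\ge e^{-\lambda\pi_0}+e^{-\lambda\pi_1}-2e^{-\lambda}.$$
*With HC2 or HC3 the bound holds after subtracting $\lambda e^{-\lambda}$.*

*(b) Suppose $P(A=0)=0$. With HC0 or HC1, $\ \sup_m P(|T_n|>z)\to1$.*

ANCOVA II evaluates each arm's fitted regression at the pooled mean score. An extreme score in one arm therefore forces the *other* arm to extrapolate, and the residuals in that arm give no warning.

At equal allocation and the worst $\lambda$, the bounds in (a) reach $1/2$ and exceed $1/5$, respectively. Each of these scores has finite variance. With $K_n=\sqrt n\log n$ they converge to $\mu_0$ in $L_q$ for every $q<2$. Requiring scores to lie in $[0,1]$ does not help, because rescaling a score leaves $T_n$ unchanged.

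### 3.2 Uniform Validity of the Textbook Analysis

By the *textbook analysis* we mean ANCOVA I with the classical standard error. Wang, Ogburn and Rosenblum [4] proved its validity in 1:1 trials with fixed, well-behaved covariates. Arbitrary scores produce other limits. For a finite vector $a$ with $\|a\|<1$, define
$$S(a)=\sqrt{1-\|a\|^2}\;G+\sum_i a_i\varepsilon_i,$$
where $G$ is standard normal and the $\varepsilon_i$ are fair signs, all independent of each other and of $a$.

**Theorem 2.** *Use the textbook analysis in a 1:1 trial. For every sequence of models there are random vectors $a_n$ with*
$$\|a_n\|^2\le\theta:=\frac{1-\sqrt{1-R^2}}{1+\sqrt{1-R^2}}$$
*such that $\sup_z|P(T_n>z)-P(S(a_n)>z)|\to0$. Moreover, $n\,\widehat{\rm se}^{\,2}\le4\sigma^2+o_p(1)$.*

A few extreme scores create large residuals only if the fitted slope stays away from zero. But the more extreme they are, the more they flatten the slope. The constant $\theta$ is the optimum of this trade-off, and Proposition A.7 shows that it is sharp. The last assertion says that no score asymptotically lengthens the confidence interval.

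It remains to compare $S(a)$ with a Gaussian. For general sums of random signs with unit variance, the best constant in $P(\sum a_i\varepsilon_i\ge z)\le c\,\bar\Phi(z)$ is $c\approx3.18$ [15]. A large enough Gaussian component lowers it to one in the tail.

**Theorem 3.** *(a) If $\|a\|^2\le1/3$ and $z\ge\sqrt3$, then $P(S(a)>z)\le\bar\Phi(z)$.*

*(b) For fixed $z>0$, uniformly over $\|a\|^2\le 1/3$,*
$$P(S(a)>z)=\bar\Phi(z)+\Big\{\tfrac1{12}z(3-z^2)\varphi(z)+O(\|a\|^2)\Big\}\sum_ia_i^4 .$$

Since $\theta\le1/3$ exactly when $R^2\le3/4$, we arrive at the main result.

**Theorem 4.** *Use the textbook analysis in a 1:1 trial. Effects may be heterogeneous.*

*(a) If $R^2\le3/4$ and $z\ge\sqrt3$, then*
$$\sup_mP(T_n>z)\to\bar\Phi(z),\qquad \sup_mP(|T_n|>z)\to2\bar\Phi(z).$$

*(b) If $R^2>0$, $X$ is nonatomic and $0<z<\sqrt3$, then $\liminf_n\sup_mP(|T_n|>z)>2\bar\Phi(z)$.*

Under these conditions, 95% and 99% intervals are protected against every prognostic model, and 90% intervals are not.

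The idea that self-normalization makes a $t$-test conservative goes back to Efron [16]. The threshold $\sqrt3$ also appears in Bakirov and Székely's theorem on Gaussian observations with unequal variances [17], and in a one-step inequality of Bobkov, Götze and Houdré [18]. We borrow the induction of [18] (see also [19]) for $z>2$. That induction does not close on $[\sqrt3,2]$, where we use a Fourier argument.

### 3.3 The Standard Error and the Allocation Both Matter

**Theorem 5.** *Assume a constant effect, simple randomization, $R^2>0$ and nonatomic $X$. Use ANCOVA I.*

*(a) With $\pi_1=1/2$ and the HC0 or HC1 standard error, the analysis is not uniformly valid at any $z>0$.*

*(b) With $\pi_1\ne1/2$ and the classical standard error, $\liminf_n\sup_mP(T_n>z)>\bar\Phi(z)$ for every $z>1$.*

Part (b) differs from the known inconsistency of the classical standard error under unequal allocation [20], which does not occur when the effect is constant.

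## 4 Worked Example

Consider a 1:1 trial with simple randomization, a treatment that does nothing, and $R^2=0.3$. Suppose the model is perfect except that it produces a wild score for one subject per trial on average, so $\lambda=1$. Theorems 1 and 4 give these large-sample bounds for a nominal 5% test.

| Analysis | Type I error |
|---|---|
| Interactions, sandwich (HC0) | at least 47% |
| Interactions, HC3 | at least 10% |
| No interactions, classical | at most 5% |

The last row holds for every other model as well. Here $\theta\approx0.089$, so at least 91% of the limiting variance of the textbook statistic is Gaussian, whatever the score.

## 5 Discussion

For a fixed score in a 1:1 trial, interactions bring no asymptotic gain in efficiency [1]. Our results show that they give up protection against the model itself. When the score comes from a model that the analyst cannot audit, equal allocation and the textbook analysis provide that protection at conventional levels. Trimming extreme covariates, as suggested in [5], is then unnecessary for asymptotic validity.

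The results are asymptotic, with the population and the number of scores fixed. In Theorems 4(b) and 5 we prove only that the excess error is positive, and it may be small. We do not claim that $3/4$ is the largest admissible $R^2$. Beyond it, Theorem 2 and [15] still bound the error by $3.18$ times its nominal value. We have not settled whether HC2 or HC3 without interactions is uniformly valid.

## Appendix A: Mathematical Results

### A.1 The tail inequality

For a scalar $a\ge0$ with $a^2\le1/3$, let
$$D_a(z)=\bar\Phi(z)-\tfrac12\bar\Phi\Big(\tfrac{z-a}{\sqrt{1-a^2}}\Big)-\tfrac12\bar\Phi\Big(\tfrac{z+a}{\sqrt{1-a^2}}\Big).$$
The first assertion below is the one-step inequality of [18]. We need a quantitative form.

**Lemma A.1.** *$D_a(z)\ge0$ for $z\ge\sqrt3$, and $D_a(z)\ge a^6/49$ for $\sqrt3\le z\le2$. For fixed $z>0$, $D_a(z)=z(z^2-3)\varphi(z)a^4/12+O(a^6)$.*

*Proof.* Put $t=a^2$, $\xi=t/(1-t)\le1/2$ and $y=az(1+\xi)$. We have $D_0=0$ and
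$$\partial_aD_a=\varphi(z)(1+\xi)^{3/2}e^{-\xi(z^2+1)/2}\{(1-t)y\cosh y-\sinh y\}.$$
The braces equal $\sum_{j\ge0}\{2j-(2j+1)t\}y^{2j+1}/(2j+1)!$, in which all terms with $j\ge1$ are nonnegative. Factoring out $ty$ gives
$$\partial_aD_a=z\varphi(z)a^3(1+\xi)^{5/2}e^{-\xi(z^2+1)/2}\,Q,$$
$$Q=-1+\frac{z^2(1+\xi)(2-\xi)}6+\frac{z^4\xi(1+\xi)^2(4-\xi)}{120}+\cdots .$$
Thus $Q=(z^2-3)/3+O(a^2)$, which gives the expansion. If $\delta=z^2-3\ge0$, then
$$Q\ge\frac\delta3+\frac{\xi(1-\xi)}2+\frac{3\xi(4+7\xi)}{40}\ge\frac\delta3+\frac{4\xi}5\ge0 .$$
If also $\delta\le1$, this is at least $\frac45\xi(1+\frac56\delta)\ge\frac45\xi e^{\delta/2}$. Since $\xi=a^2(1+\xi)$,
$$\partial_aD_a\ge\tfrac45\sqrt3\,\varphi(\sqrt3)\,a^5\cdot(1+\xi)^{7/2}e^{-5\xi/2}.$$
The last factor is log-concave in $\xi$ and at least one at $\xi=0$ and $\xi=1/2$, hence at least one in between. Integrate, and use $\frac2{15}\sqrt3\varphi(\sqrt3)=0.02055\ldots>1/49$. ∎

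Let $\psi(x)=e^{x^2/2}\cos x$ and $d(x)=1-\psi(x)$.

**Lemma A.2.** *We have $d\ge0$ on $[0,\pi]$, $\ |d(x)|\le x^4e^{x^2/2}/12$ for all $x$, and $d(x)\le x^4e^{0.3x^2}/12$ for $x^2\le5$.*

*Proof.* Take $x\ge0$. Then $d'(x)=e^{x^2/2}\int_0^xs\sin s\,ds$, which gives the first two claims. For $y=x^2/10\le1/2$, the alternating series gives
$$3x^{-3}\int_0^xs\sin s\,ds\le1-y+\tfrac5{14}y^2\le e^{-y}.$$
Also $e^y\le1+1.5y$. So $d'(x)\le\frac{x^3}3e^{0.3x^2}(1+0.15x^2)$, which is the derivative of the claimed bound. ∎

**Proof of Theorem 3.** We may assume $a_1\ge a_2\ge\dots>0$. Put $t_i=a_i^2$, $\psi_i=\psi(a_iu)$ and $d_i=1-\psi_i$. The characteristic function of $S(a)$ is $e^{-u^2/2}\prod\psi_i$. Telescoping twice gives
$$\prod_i\psi_i-1=-\sum_id_i+\sum_{i<j}d_id_j\prod_{l>j}\psi_l .$$
By Fourier inversion,
$$\bar\Phi(z)-P(S(a)>z)=\sum_iD_{a_i}(z)+\sum_{i<j}I_{ij},\tag{1}$$
$$I_{ij}=\frac1\pi\int_0^\infty\frac{\sin zu}{u}e^{-u^2/2}d_id_j\prod_{l>j}\psi_l\,du .$$
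By Lemma A.2 and $\sum t_l\le1/3$, the integrand is at most $t_i^2t_j^2u^7e^{-u^2/3}/144$ in absolute value. So $I_{ij}=O(t_i^2t_j^2)$, and Lemma A.1 gives (b).

*Part (a) for $\sqrt3\le z\le2$.* Fix $i<j$ and let $q=t_i+t_j\le1/3$. Consider first $u\le3\pi/2$. Then $a_1u<\pi$, so every $d_l\ge0$. For $l\ge3$ we have $a_l\le1/3$, so $0\le\psi_l\le1$. Since $zu\le3\pi$, the integrand can be negative only on $[\pi/z,2\pi/z]$. There $a_1^2u^2\le4\pi^2/9<5$, so the last bound of Lemma A.2 applies.

In units of $t_i^2t_j^2/144$, that interval contributes to $-I_{ij}$ at most
$$\frac{2}{\pi z}\sup_uu^7e^{-(1-0.6q)u^2/2}\le\frac{2(7/e)^{7/2}}{\pi\sqrt3}(1-0.6q)^{-7/2}\le10.1\,(1+3.6q).$$
The last step uses convexity in $q$ and $0.8^{-7/2}<2.2$. In the same units, with $x=3\pi^2/4$, the range $u>3\pi/2$ contributes at most
$$\frac1\pi\int_{3\pi/2}^\infty u^7e^{-u^2/3}du=\frac{81}{2\pi}e^{-x}(x^3+3x^2+6x+6)<4.9 .$$
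Therefore
$$I_{ij}\ge-t_i^2t_j^2(15+37q)/144 .\tag{2}$$

Next, $\sum_{j\ne i}t_j\le\frac13-t_i$. By Cauchy–Schwarz and $(t_i+t_j)^2\ge4t_it_j$,
$$\sum_it_i^3\ge\sum_{i<j}t_it_j\Big(\frac{t_i^2}{\frac13-t_i}+\frac{t_j^2}{\frac13-t_j}\Big)\ge\sum_{i<j}\frac{4t_i^2t_j^2}{\frac23-t_i-t_j}.\tag{3}$$
By Lemma A.1, (2) and (3), the right side of (1) is nonnegative provided $(\frac23-q)(15+37q)\le576/49$. This holds, because the left side is $10+\frac{29}3q-37q^2<11$.

*Part (a) for $z>2$.* Induct on the length of $a$, the empty vector being trivial. Write $S(a)=a_1\varepsilon_1+\sqrt{1-t_1}\,S(a')$, where $\|a'\|^2=(\|a\|^2-t_1)/(1-t_1)\le1/3$. Both thresholds $(z\pm a_1)/\sqrt{1-t_1}$ are at least $\sqrt{z^2-1}>\sqrt3$. Conditioning on $\varepsilon_1$ gives $P(S(a)>z)\le\bar\Phi(z)-D_{a_1}(z)\le\bar\Phi(z)$. ∎

### A.2 The limit law

Fix an arbitrary sequence of models, and scale the outcome so that $\sigma^2=1$. From now on $A,B,g,M$ also denote the corresponding arrays of sample values. Let $\varepsilon_i=2W_i-1$, and let $\varepsilon B$ be the entrywise product.

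Let $H$ be the orthogonal projection onto the columns $(1,L,M)$. Its diagonal entries $h_i$ sum to at most $p=1+\dim L+k$. Put
$$e=(I-H)A,\qquad r=(I-H)\varepsilon,\qquad v^2=\|e\|^2/n+\mathbb V[B],\qquad Z=n^{-1/2}\textstyle\sum_iB_i .$$
We use repeatedly that the maximum of $n$ IID integrable variables is $o_p(n)$.

**Lemma A.3.** *For the textbook analysis in a 1:1 trial, $\|H(A-g)\|=o_p(\sqrt n)$ and $1-R^2-o_p(1)\le v^2\le1+o_p(1)$. Moreover,*
$$n\,\widehat{\rm se}^{\,2}=4v^2+o_p(1),\qquad T_n=\frac{\varepsilon^\top e/\sqrt n+Z}{v}+o_p(1).$$

*Proof.* Given the covariates, $\|H(A-g)\|^2$ has mean $\sum h_i\mathbb V[A_i|X_i]\le p\max_i\mathbb V[A_i|X_i]=o_p(n)$. Hence $\|HA\|^2/n\le R^2+o_p(1)$, which gives the bounds on $v$.

Up to an element of the range of $H$, $Y=\tau\varepsilon/2+A+\varepsilon B$. So
$$\hat\tau-\tau=2r^\top(A+\varepsilon B)/\|r\|^2,\qquad\widehat{\rm se}=2\hat s/\|r\|.$$
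Both designs have $\mathbb E[\varepsilon\varepsilon^\top]\preceq2I$. Taking second moments given the subjects, and using $\max B_i^2=o_p(n)$, we get
$$\|H\varepsilon\|=O_p(1),\quad\|H(\varepsilon B)\|=o_p(\sqrt n),\quad e^\top(\varepsilon B)=o_p(n),\quad\varepsilon^\top e=O_p(\sqrt n).$$
Thus $\|r\|^2=n+O_p(1)$ and $r^\top(A+\varepsilon B)=\varepsilon^\top e+\sqrt nZ+o_p(\sqrt n)$. The residual sum of squares is $\|e+(I-H)(\varepsilon B)\|^2-O_p(1)=nv^2+o_p(n)$. ∎

Under heterogeneous effects, $Z$ and the large entries of $e$ depend on the same subjects. The next lemma separates them.

**Lemma A.4.** *Let $U_n=(\varepsilon'^\top e/\sqrt n+\mathbb V[B]^{1/2}G)/v$, where $\varepsilon'$ consists of IID signs, and $\varepsilon'$, $G$ and the subjects are independent. Then $\mathbb Ef(T_n)-\mathbb Ef(U_n)\to0$ for every bounded continuous $f$.*

*Proof.* If exactly half the subjects are treated, use the standard Hájek-type coupling: obtain $\varepsilon$ from $\varepsilon'$ by flipping a uniformly chosen set of $|\sum\varepsilon_i'|/2$ majority signs. Then $\varepsilon-\varepsilon'$ is exchangeable and $\mathbb E\|\varepsilon-\varepsilon'\|^2\le2\sqrt n$. Since $\sum e_i=0$, the conditional second moment of $(\varepsilon-\varepsilon')^\top e$ is at most $4\|e\|^2/\sqrt n$. So in either design we may replace $\varepsilon$ by $\varepsilon'$ in Lemma A.3.

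Let $b=e/\|A\|$ and $\Delta_i=h_i+A_i^2/\|A\|^2$, with $0/0=0$. Then $\sum\Delta_i\le p+1$. Let $e^{(i)}$ and $b^{(i)}$ be computed without subject $i$, with a zero in position $i$. We claim that
$$\sum_j\big|b_j^2-(b^{(i)}_j)^2\big|\le7\Delta_i.\tag{4}$$
If $h_i>1/2$ this is clear, since the left side is at most 2. Otherwise the deletion formula gives $e_j^{(i)}-e_j=H_{ji}e_i/(1-h_i)$ for $j\ne i$. Also $e_i^2\le2\Delta_i\|A\|^2$, so
$$\sum_{j\ne i}(e_j^{(i)}-e_j)^2=\frac{h_ie_i^2}{1-h_i}\le4\Delta_i^2\|A\|^2.$$
By Cauchy–Schwarz, $\sum_j|e_j^2-(e_j^{(i)})^2|\le6\Delta_i\|A\|^2$. The change of normalizer adds at most $A_i^2/\|A\|^2$, proving (4).

Fix real $s,s',t$. Let $F=e^{\mathrm is'\|b\|^2}\prod_j\cos(sb_j)$, and define $F^{(i)}$ in the same way from $b^{(i)}$. Since $|\cos x-\cos y|\le|x^2-y^2|/2$, (4) shows that $\sum_i|F-F^{(i)}|$ is bounded by a constant.

Let $\chi_n=\mathbb Ee^{\mathrm itB_1/\sqrt n}$ and $\zeta_i=e^{\mathrm itB_i/\sqrt n}/\chi_n$. Then $\chi_n^n\to e^{-t^2\mathbb V[B]/2}$. The variable $\zeta_i-1$ has mean zero and is independent of $F^{(i)}\prod_{j<i}\zeta_j$. Hence
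$$\mathbb E\Big[F\Big(\prod_i\zeta_i-1\Big)\Big]=\mathbb E\Big[\sum_i(F-F^{(i)})(\zeta_i-1)\prod_{j<i}\zeta_j\Big].$$
This tends to zero, because the products are uniformly bounded and $\max_i|\zeta_i-1|$ is bounded and $o_p(1)$.

So the characteristic functions of the tight triples $(\varepsilon'^\top b,\|b\|^2,Z)$ and $(\varepsilon'^\top b,\|b\|^2,\mathbb V[B]^{1/2}G)$ differ by $o(1)$. Along any subsequence on which one converges in law, the other has the same limit. The claim follows from $\|A\|^2/n\to\mathbb V[A]$, Lemma A.3 and continuous mapping. ∎

**Lemma A.5.** *Let $J$ be a set of indices determined by the subjects, with $\max_{i\notin J}|e_i|=o_p(\sqrt n)$. Suppose $\|a_n-e_J/(v\sqrt n)\|=o_p(1)$ and $\|a_n\|^2\le\theta$. Then $\sup_z|P(T_n>z)-P(S(a_n)>z)|\to0$.*

*Proof.* Condition on the subjects and replace the signs outside $J$ in $U_n$ by Gaussians. The result has the law of $S(e_J/(v\sqrt n))$. By Lindeberg's argument, the mean of a smooth test function changes by $O(\max_{i\notin J}|e_i|/(v\sqrt n))=o_p(1)$. Passing to $a_n$ changes the variable by $o_p(1)$. Finally, the laws of $S(a_n)$ are tight and have densities bounded by $(1-\theta)^{-1/2}$, so the approximation is uniform in $z$. ∎

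**Proof of Theorem 2.** The bound on $\widehat{\rm se}$ is in Lemma A.3. Let $J=\{i:h_i>n^{-1/2}\}$, so $|J|\le p\sqrt n$. Outside $J$, $|e_i|\le|A_i|+n^{-1/4}\|A\|=o_p(\sqrt n)$ uniformly. For any $K$,
$$\|A_J\|^2\le K^2|J|+\sum_iA_i^21\{|A_i|>K\}.$$
Hence $\|A_J\|=o_p(\sqrt n)$, and likewise $\|g_J\|=o_p(\sqrt n)$.

Put $x=\|Hg\|^2/n\le R^2+o_p(1)$ and $y=\|(Hg)_J\|^2/n$. By Lemma A.3,
$$\|e_J\|^2/n=y+o_p(1),\qquad v^2=1-x+o_p(1).$$
If $R=0$ then $y=0$. Otherwise split $\|Hg\|^2=g^\top Hg$ over $J$ and its complement. Cauchy–Schwarz gives $x\le R\sqrt{x-y}+o_p(1)$, that is, $y\le x-x^2/R^2+o_p(1)$. With $\kappa=\sqrt{1-R^2}$ and $w=1-x>0$,
$$\frac{x-x^2/R^2}{1-x}=\frac{1+\kappa^2-w-\kappa^2/w}{1-\kappa^2}\le\frac{1-\kappa}{1+\kappa}=\theta,\tag{5}$$
with equality at $w=\kappa$. So $\|e_J\|^2/(nv^2)\le\theta+o_p(1)$. Let $a_n$ be the projection of $e_J/(v\sqrt n)$ onto the ball of radius $\sqrt\theta$, and apply Lemma A.5. ∎

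### A.3 The threshold and its sharpness

Let $H^\circ$ be the projection onto $(1,L)$. Finite second moments give $\max_iH^\circ_{ii}=o_p(1)$. Since $A$ and $g$ are orthogonal to $(1,L)$ in the population, $\|H^\circ A\|$ and $\|H^\circ g\|$ are $o_p(\sqrt n)$. The same facts hold within each arm. All counterexamples below use a scalar score.

**Lemma A.6.** *Let $R>0$ and $M=g+\sqrt n\,u$, where $u$ depends only on the covariates, has bounded entries, and has support $J$ of size $O_p(1)$. Put $\beta=R^2/(R^2+\|u\|^2)$. Then $\|e-(A-\beta M)\|=o_p(\sqrt n)$, and Lemma A.5 applies with*
$$a_n=-\beta u_J/\sqrt{1-\beta R^2}.$$

*Proof.* The facts above give $\|H^\circ M\|=o_p(\sqrt n)$. Since $\max_i(|A_i|+|g_i|)=o_p(\sqrt n)$, we have $\|M\|^2/n=R^2+\|u\|^2+o_p(1)$ and $M^\top A/n=R^2+o_p(1)$. So the fitted slope is $\beta+o_p(1)$, and $v^2=1-\beta R^2+o_p(1)$. Finally, $\|a_n\|^2$ is the left side of (5) at $x=\beta R^2$. ∎

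**Proof of Theorem 4.** For (a), apply Theorems 2 and 3(a) to models that nearly attain the supremum, and use the symmetry of $S(a)$. A constant score gives a normal limit, hence equality.

For (b), take $P(X\in E_n)=1/n$ and
$$m_n=g+c\sqrt n\,1_{E_n}.\tag{6}$$
The number of subjects in $E_n$ converges in law to $N\sim\text{Poisson}(1)$. By Lemma A.6, $T_n$ converges in law to $S(a)$, where $a$ has $N$ entries equal to
$$\alpha=-\beta c/\sqrt{1-\beta R^2},\qquad\beta=R^2/(R^2+c^2N).$$
For $N\ge1$ we have $0<\|a\|^2\le c^{-2}/(1-R^2)$. For large $c$, Theorem 3(b) gives $P(S(a)>z\mid N)>\bar\Phi(z)$ for all $N\ge1$. For $N=0$ there is equality. ∎

Choosing $c$ in (6) so that $1-\beta R^2=\kappa$ when $N=1$ gives $\|a\|^2=\theta$ with probability $e^{-1}$. If the model may also see the trial's baseline data, every vector in the ball is attainable.

**Proposition A.7.** *Assume a constant effect and use the textbook analysis in a 1:1 trial. If the scores may be arbitrary functions of $(X_1,\dots,X_n)$, the worst-case value of $P(|T_n|>z)$ converges to $\sup_{\|a\|^2\le\theta}P(|S(a)|>z)$.*

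*Proof.* The form $M_i=m(X_i)$ was used only to separate $Z$ in Lemma A.4, and now $Z=0$. So Theorem 2 gives the upper bound. Given $a$ with $0<\|a\|^2\le\theta$, apply Lemma A.6 with $u=c(a,0,\dots,0)$. As $c$ varies, $x=\beta R^2$ covers $(0,R^2)$, so the left side of (5) takes the value $\|a\|^2$. For that $c$, $T_n$ converges in law to $S(a)$. ∎

In this larger class some bound on $R^2$ is necessary. With four equal entries and $R^2\to1$, the error at $z=1.96$ tends to $1/8$.

**Proof of Theorem 5.** Use the score (6), with $N,\alpha,\beta$ as above. Here $B=0$.

(a) Let $s=\sum_{i\in J}\varepsilon_i$. By the conditional Lindeberg theorem, $(\varepsilon^\top g,\varepsilon^\top(A-g))/\sqrt n$ converges to independent centered normals $(G_1,G_2)$ with variances $R^2$ and $1-R^2$, jointly with and independently of $(N,s)$. With $\tilde M=(I-H^\circ)M$,
$$H\varepsilon=H^\circ\varepsilon+\tilde M\,\tilde M^\top\varepsilon/\|\tilde M\|^2.$$
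Its entries are uniformly $o_p(1)$ outside $J$. On $J$ they converge to $\zeta=c(G_1+cs)/(R^2+c^2N)$. Also $\|\hat e-e\|=O_p(1)$. So the HC0 statistic $r^\top A/(\sum r_i^2\hat e_i^2)^{1/2}$ converges in law to $U/\sqrt{V-\Gamma}$, where
$$U=G_2+(1-\beta)G_1-\beta cs,\qquad V=1-\beta R^2,\qquad\Gamma=\beta^2c^2(2s\zeta-N\zeta^2).$$
Here $V-\Gamma\ge1-R^2$, and $U/\sqrt V$ is the limit of the classical statistic. By Theorem 3(b), $P(U>z\sqrt V)=\bar\Phi(z)+O(c^{-4})$.

If $N=0$ then $\Gamma=0$. If $N\ge1$, then $c^2\Gamma\to R^4s^2/N^3$ as $c\to\infty$, and $|c^2\Gamma|\le3(1+|G_1|)^2$ for $c\ge1$. Integrating over $G_2$ first and applying dominated convergence,
$$c^2\big\{P(U>z\sqrt{V-\Gamma})-\bar\Phi(z)\big\}\to\tfrac12z\varphi(z)R^4\,\mathbb E[N^{-2};N\ge1]>0 .$$
The limit law is symmetric, and HC1 has the same limit.

(b) Take $\varepsilon_i=(W_i-\pi_1)/\sqrt{\pi_0\pi_1}$, whose third moment $\gamma$ is nonzero. Now $\|r\|^2=n+o_p(n)$, and the proofs of Lemmas A.3, A.5 and A.6 give the limit
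$$S_c=\sqrt{1-N\alpha^2}\,G+\alpha\sum_{i\le N}\varepsilon_i.$$
Expand $x\mapsto\bar\Phi((z-x)/\sqrt{1-N\alpha^2})$ to third order, and compare $\alpha\sum\varepsilon_i$ with a Gaussian of the same variance. This gives
$$P(S_c>z\mid N)=\bar\Phi(z)+\tfrac16\gamma N\alpha^3(z^2-1)\varphi(z)+O(N^2\alpha^4).$$
For $N\ge1$ we have $|\alpha|=O(1/(|c|N))$. So, as $c\to\pm\infty$,
$$c^3\{P(S_c>z)-\bar\Phi(z)\}\to-\tfrac16\gamma R^6(z^2-1)\varphi(z)\,\mathbb E[N^{-2};N\ge1]\ne0.$$
One of the two signs of $c$ gives an excess. ∎

### A.4 Proof of Theorem 1

Under a constant effect, $\mu_0-g$ is affine in $L$, so we may replace $\mu_0$ by $g$ in the score. ANCOVA II fits each arm separately and evaluates the fits at the pooled means $(\bar L,\bar M)$. In what follows, vectors and $H^\circ$ are taken within an arm.

Without the score, the weights of the fit in arm $w$ would be
$$\omega_i^\circ=1/n_w+(\bar L-\bar L_w)^\top S_w^{-1}(L_i-\bar L_w),$$
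where $S_w$ is the centered Gram matrix of $L$ in that arm. These weights are uniformly $O_p(1/n)$, and $\omega^{\circ\top}A$ and $\omega^{\circ\top}g$ are $O_p(n^{-1/2})$. With the score, the weights are
$$\omega=\omega^\circ+\delta_w\tilde M/\|\tilde M\|^2,\qquad\tilde M=(I-H^\circ)M,\qquad\delta_w=\bar M-\omega^{\circ\top}M .\tag{7}$$
The error $\hat\tau-\tau$ is the difference of $\omega^\top A$ between arms, and $\|\hat e\|\le\|A\|=O_p(\sqrt n)$.

(a) Consider the event that $N\ge1$ subjects lie in $E_n$, all in the same arm. Its probability tends to the first stated bound. With $N\ge2$ it tends to the second. Write $K=K_n$, and let $J$ index these subjects.

In their arm, $\|\tilde M/K-1_J\|=o_p(1)$ and $\delta_w=O_p(K/n)$. So the weights are uniformly $O_p(1/n)$, and $\omega^\top A=O_p(n^{-1/2})$.

In the other arm $M=g$, and $\delta_w=(N+o_p(1))K/n$. There $\|\tilde M\|^2$ is of exact order $n$, $\max_i|\tilde M_i|=o_p(\sqrt n)$, and $\tilde M^\top A/\|\tilde M\|^2\to1$. By (7),
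$$|\hat\tau-\tau|=(N+o_p(1))K/n,\qquad\max_i|\omega_i|=o_p(Kn^{-3/2}).$$
The classical, HC0 and HC1 variance estimates are at most $O_p(n)\max\omega_i^2=o_p(K^2/n^2)$. So $|T_n|\to\infty$ in probability on the event. All leverages are at most $1/N+o_p(1)$, so the same holds for HC2 and HC3 when $N\ge2$.

(b) Fix a large integer $\ell$. Since $P(A=0)=0$, there are $\eta>0$ and a set $\mathcal D$ of positive probability on which $L$ is bounded and $P(|A|<\eta\mid X)\le1/\ell$. Choose disjoint $E_{n,1},\dots,E_{n,\ell}\subset\mathcal D$, each of probability $\ell^{-2/3}/n$, and set
$$m_n=g+\sum_{l=1}^\ell n^{2l}1_{E_{n,l}}.$$
Call the subjects in these sets outliers. Consider the event that no set contains two subjects, every outlier has $|A_i|\ge\eta$, and each arm contains an outlier. Its complement has probability at most
$$\ell^{-1/3}+\ell^{-2/3}+e^{-\pi_0\ell^{1/3}}+e^{-\pi_1\ell^{1/3}}+o(1).$$
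Since $\ell$ is arbitrary, it suffices to show that $|T_n|\to\infty$ in probability on this event.

In arm $w$, let $i$ be the highest outlier and $K_w$ its level $n^{2l}$. Then $M=K_w(1_i+u)$, where $1_i$ is a coordinate vector and $\|u\|=O_p(n^{-3/2})$. Put $x=\tilde M/K_w$. Since $L_i$ is bounded, $H^\circ_{ii}=O_p(1/n)$. Using $|H^\circ_{ji}|^2\le H^\circ_{ii}H^\circ_{jj}$ and $|(H^\circ A)_i|^2\le H^\circ_{ii}\|H^\circ A\|^2$, we get
$$\|x\|=1+o_p(1),\qquad\max_{j\ne i}|x_j|=o_p(n^{-1/2}),\qquad x^\top A=A_i+o_p(1).$$
The normal equation $M^\top\hat e=0$ gives $\hat e_i=-u^\top\hat e=O_p(1/n)$. Therefore $\sum_jx_j^2\hat e_j^2=o_p(1)$.

Label the arms so that $K_0\ge n^2K_1$. Then $\delta_0=O_p(K_0/n)$ and $\delta_1=(1+o_p(1))K_0/n$. By (7), the weights in arm 0 are $\omega^\circ+O_p(1/n)x$. In arm 1 they are $\omega^\circ+\Lambda x$, where
$$\Lambda=(1+o_p(1))K_0/(nK_1)\to\infty.$$
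Everything except $\Lambda x$ contributes $O_p(n^{-1/2})$ to both the error and the standard error. So $|\hat\tau-\tau|\ge(\eta-o_p(1))\Lambda$, while $\widehat{\rm se}=o_p(\Lambda)$. ∎
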